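# The Price of Unknown Shape Parameters in Causal Discovery for Zero-Inflated Count Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-inflated generalized hypergeometric directed acyclic graphs (ZiG-DAGs) give each variable a ${}_pF_q$ count distribution whose $p+q$ shape parameters are estimated from the data. We show that this flexibility can make causal discovery very expensive, even when the graph is identifiable. Consider two unbounded counts joined by an edge of strength $\varepsilon$ that acts only on the zero-inflation probability. Assume monotone rate functions and a lower bound on finitely many cell probabilities, and allow complex conjugate shape parameters. Then the minimax sample size for orienting the edge has order $\varepsilon^{-4(p+q)-4}$ if $pq$ is even and $\varepsilon^{-4(p+q)-2}$ if $pq$ is odd. For the ordinary negative binomial family the order is $\varepsilon^{-8}$, whereas $\varepsilon^{-2}$ suffices to detect the edge. We also construct two identifiable nonlinear negative binomial networks on $d$ nodes, with edges of inverse-polynomial strength, that cannot be distinguished with fewer than $4^d/2$ observations. One variable is a direct cause of all the others in the first network and a direct effect of all the others in the second. Along the way, we give counterexamples to the published identifiability theorems for ZiG-DAGs and prove corrected versions.

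**Keywords:** Bayesian network; Causal identifiability; Minimax lower bound; Padé approximation; Zero-inflated count data.

## 1. Introduction

Causal discovery from observational data relies on assumptions that break the symmetry between cause and effect. Restrictive assumptions may not fit the data, so much work has gone into enlarging model classes while keeping the causal graph identifiable. Identifiability, however, only says that different graphs give different distributions. In a larger class, those distributions may be too close to separate with any realistic sample.

This paper measures that loss for zero-inflated counts, such as those produced by single-cell RNA-sequencing. Park and Raskutti (2015) identified Poisson Bayesian networks (BNs) through overdispersion. Park and Park (2019) extended the idea to generalized hypergeometric families, with finite-sample guarantees that assume known shape parameters. Excess zeros were treated by Yu et al. (2020) for hurdle Gaussian data and by Choi et al. (2020) for Poisson counts. Choi and Ni (2023) then introduced ZiG-DAGs, in which the shape parameters are unknown. They stated that the graph is identifiable when the variables are not binary, a condition also recorded in the survey of Ni (2026).

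Recent work includes new algorithms for zero-inflated counts (Sato et al., 2025) and consistency of order-based search in the zero-inflated Poisson case (Taskin et al., 2026). Identifiability has also been studied for conditionally parametric models (Bodik and Chavez-Demoulin, 2023) and for semiparametric generalized linear models (Song et al., 2026). Lower bounds for learning BNs, such as those of Ghoshal and Honorio (2017) and Gao et al. (2022), mainly describe the cost of searching among many graphs. To our knowledge, the cost of unknown shape parameters has not been determined.

We prove two main results. The first gives the minimax sample size for orienting a weak edge that acts on the zero-inflation probability, in two-node models with monotone rates and cell probabilities bounded below. The exponent grows linearly with the number of shape parameters. We determine it exactly when conjugate pairs of shape parameters are allowed, and within a factor of two when they must be positive. The second result concerns nonlinear networks with unbounded in-degree. For the negative binomial and hyper-Poisson families, one unknown shape parameter can raise the cost of telling a source from a sink from a constant to at least exponential in the number of nodes.

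These bounds are informative only if the hard examples are identifiable. We cannot cite Theorems 6 and 7 of Choi and Ni (2023) for this, because both are false as stated. We therefore prove corrected versions that cover our examples.

Section 2 defines the models, and Section 3 treats identifiability. Section 4 states the sample size bounds, and Section 5 discusses their scope. The proofs are in the appendices.

## 2. Bayesian Networks for Zero-Inflated Count Data

### 2.1 Notation and Background

Let $\mathcal G$ be a directed acyclic graph on $\{1,\dots,d\}$, and let $pa(j)$ be the set of parents of node $j$. A source has no parents and a sink has no children. A BN on $\mathcal G$ has joint distribution $\prod_j p(x_j\mid \boldsymbol x_{pa(j)})$. We assume that all variables are observed without selection, and that each conditional distribution actually depends on each parent.

The graph is *identifiable* in a class of BNs if every member of the class with the same joint distribution has the same graph. We write TV for total variation distance and $(a)_x=a(a+1)\cdots(a+x-1)$.

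### 2.2 Zero-Inflated Generalized Hypergeometric Directed Acyclic Graphs

A generalized hypergeometric probability distribution (GHPD; Kemp, 1968) of *type* $(p,q)$ has probabilities $w(x)\lambda^x/F(\lambda)$, where
$$
w(x)=\frac{(a_1)_x\cdots(a_p)_x}{(b_1)_x\cdots(b_q)_x\,x!},\qquad F(\lambda)=\sum_{x\ge0}w(x)\lambda^x .
$$
We call the $a_i$ and $b_i$ *shape parameters*, and $\lambda$ the *rate*. After absorbing a sign into $w$ if necessary, we have $\lambda>0$ and $w>0$ on the support. Unbounded support requires $p\le q+1$. The negative binomial family has $w(x)=(k)_x/x!$, and the hyper-Poisson family has $w(x)=1/(\psi)_x$.

Unless stated otherwise, we only require the polynomials $\prod_i(x+a_i)$ and $\prod_i(x+b_i)$ to be real. Shape parameters may thus occur in conjugate pairs, as in Rodríguez-Avi et al. (2003).

**Definition 1 (Choi and Ni, 2023)** *A BN is a ZiG-DAG if*
$$
p(x_j\mid\boldsymbol x_{pa(j)})=\pi_j\mathbf 1\{x_j=0\}+(1-\pi_j)\frac{w_j(x_j)\lambda_j^{x_j}}{F_j(\lambda_j)},
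$$
*where the GHPD weights $w_j$ do not depend on the parents and, for strictly increasing links $h_j$,*
$$
\operatorname{logit}\pi_j=\mu_j+\sum_{k\in pa(j)}f_{jk}(x_k),\qquad h_j(\lambda_j)=\nu_j+\sum_{k\in pa(j)}g_{jk}(x_k).
$$
*The model is linear if all $f_{jk}$ and $g_{jk}$ are linear.*

## 3. Identifiability Theory

We begin with counterexamples to Theorems 6 and 7 of Choi and Ni (2023), in that order.

**Example 2 (Linear ZiG-DAGs)** Let $(X,Y)\in\{0,1,2\}^2$ have the probability table
$$
\frac1{547}\begin{pmatrix}307&64&16\\64&32&16\\16&16&16\end{pmatrix}.
$$
A zero-inflated binomial distribution with two trials is proportional to $(1+o(1+\lambda)^2,\,2\lambda,\,\lambda^2)$, where $o=\pi/(1-\pi)$. Row $x$ has this form with
$$
\lambda=2^{x-1},\qquad o=\tfrac{27}{16}\left(\tfrac49\right)^x .
$$
The row sums $(387,112,48)$ have this form with $\lambda=6/7$ and some $o>0$. Hence the table is a linear ZiG-DAG on $X\to Y$ with the log link. It is symmetric, so it is also one on $Y\to X$.

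**Example 3 (Nonlinear ZiG-DAGs)** Let $I,J\in\{0,1\}$ be uniform with $\Pr(I=J)=2/3$. Independently of them, let $U,V$ be independent Poisson$(\log4)$ variables conditioned to be positive. Put $X=IU$ and $Y=JV$. Then $X$ is zero-inflated Poisson with $\pi=1/3$. Given $X$, so is $Y$, with $\pi=5/9$ if $X=0$ and $\pi=1/9$ otherwise. By symmetry, both directions fit.

The second example motivates a definition. Yu et al. (2020) exclude similar indicator-only effects in their hurdle Gaussian models.

**Definition 4 (Switch edges)** *An edge $j\to k$ is a switch if, for all values of the other parents, the conditional distribution of $X_k$ is the same for every $x_j\ge1$.*

**Proposition 5** *(a) A linear ZiG-DAG in which every support contains $\{0,1,2,3\}$ is identifiable among linear ZiG-DAGs.*

*(b) A ZiG-DAG with unbounded supports and no switch edge is identifiable among all ZiG-DAGs with the same types $(p_j,q_j)$.*

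The shape parameters and links are unknown in both parts, and faithfulness is not assumed. By Example 2, four values cannot be reduced to three in part (a). Mishra and Mitra (2026) give related support-size conditions for mixed ordinal models.

## 4. Sample Size Theory

### 4.1 Orienting a Single Edge

Fix a type $(p,q)$ with $p\le q+1$. Put $s=p+q$ and $K=2s+3$, and fix $0<\kappa\le1/(12\,K!)$. We consider ZiG-DAGs on two unbounded counts $X,Y$, both of type $(p,q)$, in which the rate of the child is a weakly monotone function of the parent. Every linear model has this monotonicity.

**Condition 6** *The graph is $X\to Y$, and:*

*(i) the rate of $Y$ is constant, so that the edge acts only on the zero-inflation probability;*

*(ii) $\Pr(X=x,Y=0)\ge\kappa$ and $\Pr(X=x,Y>0)\ge\kappa$ for $1\le x\le K$;*

*(iii) $|\Pr(Y=0\mid X=x)-\Pr(Y=0\mid X=x')|\ge\varepsilon$ for some $1\le x,x'\le K$.*

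The value $x=0$ is left out of (iii) because of Example 3. Under Condition 6, comparing empirical proportions detects the edge with $O(\varepsilon^{-2})$ observations.

Let $\mathcal F(\varepsilon)$ contain the models above that satisfy Condition 6, and let $\mathcal R$ contain all those with graph $Y\to X$. Let $n(\varepsilon)$ be the smallest number of independent observations for which some test of $\mathcal F(\varepsilon)$ against $\mathcal R$ has both worst-case error probabilities at most $1/4$.

**Theorem 7** *Define*
$$
\omega=\begin{cases}4(p+q)+4&\text{if $pq$ is even},\\ 4(p+q)+2&\text{if $pq$ is odd}.\end{cases}
$$
*There are $c,C,\varepsilon_0>0$, depending only on $p,q,\kappa$, such that the following hold for $0<\varepsilon\le\varepsilon_0$.*

*(a) We have $c\,\varepsilon^{-\omega}\le n(\varepsilon)\le C\varepsilon^{-\omega}$.*

*(b) If $p+q\ge1$ and all shape parameters are required to be positive, then $n(\varepsilon)\ge c\,\varepsilon^{-2(p+q)-6}$.*

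*(c) If the shape parameters of $X$ are fixed at the same known values under both hypotheses, then $n(\varepsilon)\le C\varepsilon^{-4}$.*

*All three statements remain true when both hypotheses are restricted to linear ZiG-DAGs with the log link.*

Table 1 lists some cases. In its first four rows, complex parameters make no difference to the exponent.

Table 1: Exponent of $1/\varepsilon$ in the minimax sample size.

| Family | Type | Conjugate pairs allowed | Positive shape parameters |
|---|---|---|---|
| Poisson | $(0,0)$ | 4 | 4 |
| Negative binomial | $(1,0)$ | 8 | 8 |
| ${}_0F_1$ | $(0,1)$ | 8 | 8 |
| ${}_1F_1$ | $(1,1)$ | 10 | 10 |
| ${}_2F_1$ | $(2,1)$ | 16 | between 12 and 16 |

The lower bounds use two identifiable models, both of which satisfy (ii) and (iii). The shape parameters of $X$ have order $1/\varepsilon$, so $X$ is nearly zero-inflated Poisson. In the nonlinear construction all means stay bounded. In the linear construction the mean of $Y$ grows as $\varepsilon\to0$.

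The proof starts from Bayes' rule. If the log odds of $Y=0$ are linear in $X$, then the distributions of $X$ given $Y=0$ and given $Y>0$ are exponential tilts of each other; Janzing et al. (2009) discuss the Gaussian analogue. Orienting the edge then amounts to distinguishing one GHPD from a mixture of two. Successive GHPD probabilities have rational ratios, so the two competing models together supply a rational function of degree $p+q$. The difficulty of the problem is governed by how well this function approximates the logistic curve.

The parity effect has the same origin. When $p$ and $q$ are both odd, the denominator must have a real root, and the Padé denominator has none.

### 4.2 Distinguishing a Source from a Sink

We next fix the family and let the network grow. Write the variables as $X,Y_1,\dots,Y_{d-1}$, and let both graphs below contain the chain $Y_1\to\cdots\to Y_{d-1}$. The graph $\mathcal G_{\rm out}$ adds all edges $X\to Y_i$, and $\mathcal G_{\rm in}$ adds all edges $Y_i\to X$.

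We measure the *strength* of an edge by the conditional mutual information of its endpoints given the other parents of the child. Deleting the edge costs at least this much expected log-likelihood per observation.

**Theorem 8** *Let all nodes be negative binomial, or let all nodes be hyper-Poisson, with the log link. There is an absolute constant $c>0$ such that, for every $d\ge6$, there are nonlinear ZiG-DAGs $P$ on $\mathcal G_{\rm out}$ and $Q$ on $\mathcal G_{\rm in}$ with the following properties.*

*(a) Both are identifiable within the family, every edge has strength at least $c\,d^{-8}$, and every mean is $O(\log d)$.*

*(b) A test of $P$ against $Q$ with both error probabilities at most $1/4$ needs at least $4^d/2$ observations in the negative binomial case, and at least $(2d)!/2$ in the hyper-Poisson case.*

*(c) $P$ is at TV distance at least $c$ from every ZiG-DAG in which $X$ is a sink and has the same weights as in $P$. Likewise, $Q$ is at TV distance at least $c$ from every ZiG-DAG in which $X$ is a source and has the same weights as in $Q$.*

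Each separation in (c) is witnessed by three fixed events. Thus, once the shape parameter of $X$ is revealed, a number of observations independent of $d$ decides its role.

The construction uses the fact that one member of each family is an arcsine mixture of another. We replace the arcsine distribution by its Gauss–Chebyshev quadrature and store the mixture label in the zero pattern of the $Y_i$. Moment matching of this kind is a standard source of lower bounds for mixture models (Heinrich and Kahn, 2018; Wu and Yang, 2020).

## 5. Discussion

We have shown that enlarging the count family can preserve identifiability while sharply raising the sample size needed to use it. Under Condition 6, passing from the Poisson to the negative binomial family squares the order of that sample size. These are worst-case statements, and they do not conflict with good performance at fixed parameter values.

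Three questions remain open. First, the upper bound in Theorem 7 covers only edges that act on the zero-inflation probability. The lower bound passes to any larger class, but edges that also affect the rate might be harder still. Second, for positive shape parameters we know the exact exponent only in the first four rows of Table 1. The other cases lead to rational approximation with real poles, for which order barriers are known in numerical analysis (Nørsett and Wolfbrandt, 1977). Third, Theorem 8 uses steep nonlinear effects and a node of in-degree $d-1$. It does not settle the case of bounded in-degree and bounded parameters.

## Appendix A. Proof of Proposition 5

**Proof** Let $\mathcal G$ be the given graph, and use stars for a second representation of the same distribution. It suffices to show that a sink $j$ of $\mathcal G^*$ is a sink of $\mathcal G$. In that case both factors for $j$ equal the distribution of $X_j$ given all other variables, so the two parent sets agree. We can then delete $j$ and apply induction.

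*Part (a).* We use the probability ratios and the choice of a last child from Choi and Ni (2023). Suppose $j$ has a child in $\mathcal G$, and let $k$ be its last child in a topological order. Fix all coordinates except $x_j=x$ and $x_k=y$.

Since $j$ is a sink of $\mathcal G^*$, the ratio of the joint probabilities at $(x,y)$ and $(x,0)$ is a geometric sequence in $x\in\{1,2,3\}$. In $\mathcal G$, only the factor for $k$ involves both coordinates. Writing $\operatorname{logit}\pi_k=\alpha x+\delta$, we conclude that
$$
\frac{w_k(y)\lambda_k(x)^y}{1+e^{\alpha x+\delta}F_k(\lambda_k(x))}
$$
is geometric on $\{1,2,3\}$ for $y=1,2$. Dividing the two sequences gives $\lambda_k(x)=br^x$ on this set. It follows that
$$
1+\sum_{y\ge0}e^\delta w_k(y)b^y\,(e^\alpha r^y)^x
$$
is geometric on $\{1,2,3\}$. By the equality case of the Cauchy–Schwarz inequality, all bases in this positive sum coincide. Hence $1=e^\alpha=e^\alpha r$, so $\alpha=0$ and $r=1$. Both linear coefficients of $j\to k$ then vanish, a contradiction.

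*Part (b).* Condition on the non-descendants of $j$ in $\mathcal G$, and let $\lambda$ be the resulting rate of $X_j$. Summing the starred factorization over the descendants gives
$$
\text{const}\cdot w_j(x)\lambda^x=w_j^*(x)M(x),\qquad M(x)=\int t^x\,d\nu(t),\qquad x\ge1 .
$$
Here $\nu$ is a finite discrete measure whose atoms are the values taken by $\lambda_j^*$.

Because the types agree, $M(x+1)/M(x)=A(x)/B(x)$ for polynomials of degree $s=p_j+q_j$ with leading coefficients $\lambda$ and $1$. Thus $M(x)^{1/x}\to\lambda$, and $\nu$ is carried by $(0,\lambda]$. With $\vartheta=t\,d/dt$, we have
$$
\int\{tB(\vartheta)\varphi-A(\vartheta)\varphi\}\,d\nu=0
$$
for $\varphi(t)=t^x$, $x\ge1$. By polynomial approximation in $C^s[0,\lambda]$, this identity extends to smooth $\varphi$ with compact support in $(0,\lambda)$.

Take $\varphi(t)=\xi^s\phi((t-t_0)/\xi)$, where $0<t_0<\lambda$ and $\phi$ is smooth and compactly supported with $\phi^{(s)}(0)=1$. Dominated convergence as $\xi\to0$ gives
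$$
(t_0-\lambda)\,t_0^s\,\nu(\{t_0\})=0 .
$$
Hence $\lambda_j^*=\lambda$ for all values of the descendants. Their joint conditional distribution is therefore the same for all $x_j\ge1$. This holds for every value of the non-descendants, so every edge out of $j$ in $\mathcal G$ is a switch. By assumption there is no such edge. ∎

## Appendix B. Rational Approximation of the Logistic Function

Put $L_\sigma(u)=\sigma e^u/(1+\sigma e^u)$ for $\sigma>0$, and $L=L_2$. We use the classical Padé polynomials of the exponential (see Baker and Graves-Morris, 1996),
$$
E_k(u)=\int_0^\infty t^k(t+u)^ke^{-t}\,dt .
$$
The polynomial $E_k$ has degree $k$ and positive coefficients. For even $k$ it is positive on $\mathbb R$. A change of variables gives
$$
e^uE_k(-u)-E_k(u)=\int_{-u}^0t^k(t+u)^ke^{-t}\,dt=O(u^{2k+1}).
$$
Consequently,
$$
N_k=\sigma E_k(u),\quad D_k=E_k(-u)+\sigma E_k(u)\quad\text{satisfy}\quad D_kL_\sigma-N_k=O(u^{2k+1}). \tag{1}
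$$

**Lemma 9** *In each of the following cases there are real polynomials $N,D$ such that $\deg N\le\deg D=s$, all coefficients of $D$ are positive, and $L-N/D=O(u^m)$ at zero:*

*(a) $m=2s+1$;*

*(b) $s\ge2$ is even, $m=2s$, and $D$ takes a negative value;*

*(c) $s\ge1$, $m=s+2$, and $D$ has $s$ distinct negative roots.*

**Proof** Take $\sigma=2$ in (1). For (a), use $(N_s,D_s)$.

For (b), use $(N_s+RuN_{s-1},\,D_s+RuD_{s-1})$ with $R>0$. Choose $u_0<0$ with $D_{s-1}(u_0)>0$. Then $D(u_0)<0$ for large $R$.

For (c), put $H(u)=\prod_{i=1}^{s-1}(1+iRu)$, and let $e_k$ be the coefficient of $u^k$ in $HL$. Since $L(u)=\frac23+\frac29u-\frac1{27}u^2+\cdots$, as $R\to\infty$ we have
$$
\frac{(e_s,\ e_{s+1})}{(s-1)!\,R^{s-1}}\longrightarrow\left(\tfrac29,\ -\tfrac1{27}\right).
$$
For large $R$, the polynomial $D=(1-ue_{s+1}/e_s)H$ therefore has $s$ distinct negative roots. The coefficient of $u^{s+1}$ in $DL$ vanishes. Let $N$ be the Taylor polynomial of $DL$ of order $s$. ∎

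**Lemma 10** *Suppose $|\log\sigma|\le R$ and $0<|\tau|\le R$. Let $N,D$ be real polynomials of degree at most $s$, with $D(\tau x)\ne0$ for $x=1,\dots,2s+2$. Then*
$$
\max_{1\le x\le2s+2}\left|\frac{N(\tau x)}{D(\tau x)}-L_\sigma(\tau x)\right|\ge c\,|\tau|^m
$$
*with $m=2s+1$ and $c=c(s,R)>0$. If $s$ is even and $D$ has a real root, the bound holds with $m=2s$.*

**Proof** To a nonzero pair $(N,D)$ associate
$$
f(u)=N(u)+\sigma e^u\{N(u)-D(u)\}=(1+\sigma e^u)\{N(u)-D(u)L_\sigma(u)\}.
$$
This function has at most $2s+1$ real zeros, counted with multiplicity. This is clear if $N=D$. Otherwise $f^{(s+1)}$ is $e^u$ times a nonzero polynomial of degree at most $s$, and Rolle's theorem applies.

Suppose the lemma fails, so that the maximum divided by $|\tau|^m$ tends to zero along a sequence. Scale the coefficient vector of $(N,D)$ to have norm one. Pass to a subsequence along which $N,D,\sigma,\tau$ converge, and let $f_\infty$ be the limit of $f$. Then $f(\tau x)/|\tau|^m\to0$ for $x=1,\dots,2s+2$.

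If the limit of $\tau$ is nonzero, then $f_\infty$ has $2s+2$ distinct zeros, which is impossible. So $\tau\to0$. For $k\le m$, the divided difference of $f$ at $\tau,\dots,(k+1)\tau$ tends to zero. It also tends to $f_\infty^{(k)}(0)/k!$. Thus $f_\infty$ has a zero of multiplicity at least $m+1$, a contradiction when $m=2s+1$.

Now let $m=2s$ with $s$ even. The pairs for which $f$ vanishes to order $2s+1$ at zero form a space of dimension at most one. Otherwise some nonzero pair would give order $2s+2$. By (1), the limit of $D$ is a nonzero multiple of $D_s$, which has degree exactly $s$ and no real root. Hence $D$ eventually has no real root, again a contradiction. ∎

## Appendix C. Proof of Theorem 7

Constants in this appendix depend only on $p,q,\kappa$. Here and in Appendix D, let $\zeta(0)=2$ and $\zeta(x)=1$ for $x\ge1$. A distribution proportional to $\zeta(x)w(x)\lambda^x$ is a zero-inflated GHPD with $\pi=1/\{1+F(\lambda)\}$.

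### C.1 Lower Bounds

**Proof** For part (a), take $N,D,m$ from Lemma 9(a) if $pq$ is even, and from Lemma 9(b) if $pq$ is odd. For part (b), use Lemma 9(c). In each case the required exponent is $2m+2$. Scale so that $D(0)=1$, and put $\tau=9\varepsilon$ and $\eta=e^\tau-1$.

*Step 1: two GHPDs.* A real polynomial of degree $p+q$ splits into real factors of degrees $p$ and $q$ if $pq$ is even or if it has a real root. For small $\tau$, the polynomial $D+\eta N$ keeps the degree, sign and root properties of $D$ listed in Lemma 9. We can therefore write
$$
D+\eta N=A_1A_2,\qquad D=B_1B_2,
$$
with real factors such that $\deg A_1=\deg B_2=p$, $\deg A_2=\deg B_1=q$, and $A_2(0)=B_1(0)=B_2(0)=1$.

All roots stay in a fixed compact set disjoint from $[0,\infty)$. Hence a factor of degree $k$ lies between $c(1+u)^k$ and $C(1+u)^k$ for $u\ge0$. Define $v_1(0)=v_2(0)=1$ and
$$
\frac{v_1(x+1)}{v_1(x)}=\frac{A_1(\tau x)}{(x+1)B_1(\tau x)},\qquad
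\frac{v_2(x+1)}{v_2(x)}=\frac{B_2(\tau x)}{(x+1)A_2(\tau x)}. \tag{2}
$$
Since $p\le q+1$, both ratios are at most $C\{\tau+1/(x+1)\}$. For small $\tau$, the sequences $v_1(x)$, $v_2(x)$ and $e^{\tau x}v_2(x)$ are thus proportional to GHPDs of type $(p,q)$. In part (b), their shape parameters are positive.

*Step 2: two close distributions.* Define distributions of $(X,I)$, with $I\in\{0,1\}$, by
$$
P^\circ(x,i)\propto\zeta(x)v_1(x)\frac{(2e^{\tau x})^{1-i}}{1+2e^{\tau x}},\qquad
Q^\circ(x,i)\propto\zeta(x)v_2(x)(2e^{\tau x})^{1-i}.
$$
We have $(1+2e^{\tau(x+1)})/(1+2e^{\tau x})=1+\eta L(\tau x)$. Together with (2), this shows that $P^\circ/Q^\circ$ is proportional to $e^{\ell(x)}$, where
$$
\ell(x)=\sum_{k=0}^{x-1}\log\frac{1+\eta\,(N/D)(\tau k)}{1+\eta L(\tau k)} .
$$
On $[0,\infty)$ we have $|N/D-L|\le C\min(1,u^m)$. Therefore
$$
|\ell(x)|\le C\min\{\tau x,(\tau x)^{m+1}\}.
$$
The bound on the ratios in (2) gives $\mathrm E_{Q^\circ}e^X\le C$ for small $\tau$. It follows that $\mathrm E_{Q^\circ}(e^{\ell(X)}-1)^2\le C\tau^{2m+2}$, and so
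$$
\chi^2(P^\circ\|Q^\circ)=\frac{\operatorname{Var}_{Q^\circ}e^{\ell(X)}}{(\mathrm E_{Q^\circ}e^{\ell(X)})^2}\le C\tau^{2m+2}.
$$
The TV distance between the $n$-fold products is at most $\frac12\{(1+\chi^2)^n-1\}^{1/2}$. This is at most $1/4$ for $n\le c\,\varepsilon^{-2m-2}$. Fix such an $n$.

As $\tau\to0$, both distributions converge to the one in which $X$ has weights $\zeta(x)/x!$ and is independent of $I$, with $\Pr(I=0)=2/3$. Also, $3(1+e)<12$ and $L(2\tau)-L(\tau)\sim2\varepsilon$. So both distributions satisfy (ii) and (iii) of Condition 6 strictly, with $I$ in place of $Y$.

*Step 3: nonlinear models.* Let $G$ be a GHPD of type $(p,q)$ with positive shape parameters and $G(0)<1/2$; Step 4 exhibits such distributions. Put $Y=IU$, where $U$ is an independent draw from $G$ conditioned to be positive. Call the resulting distributions $P_G$ and $Q_G$. Their $n$-fold products are still within $1/4$ in TV.

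Since $L(\tau x)\ge2/3>G(0)$, the distribution $P_G$ is a ZiG-DAG on $X\to Y$, with
$$
\pi_Y(x)=\frac{L(\tau x)-G(0)}{1-G(0)} .
$$
Under $Q_G$, the variable $Y$ is a zero-inflated version of $G$. Given $Y$, the variable $X$ is a zero-inflated GHPD with fixed shape parameters. Its parameter $\theta=(\operatorname{logit}\pi,\log\lambda)$ equals some $\theta_0$ when $Y=0$ and some $\theta_1$ when $Y>0$. The second coordinate of $\theta_1-\theta_0$ is $-\tau$.

Replace this switch by
$$
\theta(y)=\theta_0+(1-e^{-Ty})(\theta_1-\theta_0).
$$
The rate is now strictly decreasing in $y$, and the model converges to $Q_G$ in TV as $T\to\infty$. For large $T$, it and $P_G$ satisfy (ii) and (iii), and their $n$-fold products are at TV distance less than $1/2$. No test then has both errors at most $1/4$. Both models are identifiable by Proposition 5(b).

*Step 4: linear models.* A GHPD with all shape parameters equal to $a$ and rate $\mu a^{q-p}$ has successive ratios $\mu(1+x/a)^{p-q}/(x+1)$. By dominated convergence, it tends to Poisson$(\mu)$ as $a\to\infty$. Choose such a $G$ within $1/\mu$ of Poisson$(\mu)$ in TV. As $\mu\to\infty$, we have $G(0)\to0$ and $U/\mu\to1$ in probability.

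Keep the source distributions of $P_G$ and $Q_G$, and replace their mechanisms by
$$
\operatorname{logit}\pi_Y(x)=\log2+\tau x\qquad\text{and}\qquad\theta(y)=\theta_0+\frac y\mu(\theta_1-\theta_0),
$$
respectively. The second rate decreases in $y$, so all normalizing series converge. These are linear ZiG-DAGs with the log link, and they are identifiable by Proposition 5. Their TV distances from $P_G$ and $Q_G$ tend to zero as $\mu\to\infty$. We conclude as in Step 3. ∎

### C.2 Upper Bounds

**Proof** Let $\Delta(P,Q)$ be the supremum of $|P(\mathcal A)-Q(\mathcal A)|$ over the events $\mathcal A=\{X=x,Y\in J\}$, where $1\le x\le K$ and $J$ is a possibly unbounded interval. We claim that
$$
\Delta=\Delta(P,Q)\ge c\,\varepsilon^{\omega/2}\qquad\text{for all }P\in\mathcal F(\varepsilon),\ Q\in\mathcal R. \tag{3}
$$
We may assume that $\Delta$ is at most a small constant times $\varepsilon$. Put $P_0(x)=P(X=x,Y=0)$ and $P_1(x)=P(X=x,Y>0)$, and define $Q_0,Q_1$ likewise. For $1\le x\le K$, all four lie in $[\kappa/2,1]$.

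For $x\ge1$ we have $Q(x,y)=w^*(x)c_y\lambda_y^x$, with $c_y>0$ and $\lambda_y$ monotone in $y$. Let $Q^x$ be the distribution of $Y$ given $X=x$ and $Y>0$. The corresponding distribution under $P$ does not depend on $x$, by Condition 6(i).

The ratio $Q^{x+2}(y)/Q^x(y)$ is monotone in $y$, so it exceeds one on an interval. Hence $\mathrm{TV}(Q^x,Q^{x+2})=O(\Delta)$ for $1\le x\le K-2$. With $M(x)=\sum_{y\ge1}c_y\lambda_y^x$, this gives
$$
\frac{M(x+1)}{\sqrt{M(x)M(x+2)}}=\sum_{y\ge1}\sqrt{Q^x(y)Q^{x+2}(y)}\in[1-O(\Delta),\,1].
$$
Since $Q_1(x)/Q_0(x)=M(x)/(c_0\lambda_0^x)$, the second differences of $\log(Q_1/Q_0)$ are $O(\Delta)$. The same is then true of $\log(P_1/P_0)$. Interpolating at $x=1,2$, we obtain
$$
P_1(x)/P_0(x)=\sigma e^{\tau x}\{1+O(\Delta)\},\qquad1\le x\le K,
$$
with $|\log\sigma|+|\tau|=O(1)$. Condition 6(iii) forces $|\tau|\ge c\,\varepsilon$. Moreover,
$$
\frac{P(X=x)}{Q_0(x)}=(1+\sigma e^{\tau x})\{1+O(\Delta)\}.
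$$
For $x\ge1$, the numerator and denominator on the left are proportional to GHPDs of type $(p,q)$. Taking the ratio at $x+1$ and $x$ yields
$$
\frac{A(x)}{B(x)}=1+(e^\tau-1)L_\sigma(\tau x)+O(\Delta),\qquad 1\le x\le2s+2 .
$$
Here $A$ is a real polynomial of degree $s$, and
$$
B(x)=\prod_{i=1}^q(x+b_i)\prod_{i=1}^p(x+a_i^*),
$$
where stars refer to $Q$. The polynomial $B$ does not vanish at these integers, and it has a real root if $pq$ is odd.

Apply Lemma 10 with $D(u)=B(u/\tau)$ and $N(u)=(A-B)(u/\tau)/(e^\tau-1)$. It gives $\Delta/|\tau|\ge c|\tau|^{\omega/2-1}$, which proves (3). If the shape parameters of $X$ agree under $P$ and $Q$, then $A/B$ is constant. Lemma 10 with $s=0$ then gives $\Delta\ge c\,\varepsilon^2$.

Finally, the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that an empirical distribution function has uniform error above $t$ with probability at most $2e^{-2nt^2}$. For each $x\le K$, apply it to the variable that equals $Y$ when $X=x$ and $-1$ otherwise. With probability at least $3/4$, the empirical distribution is then within $Cn^{-1/2}$ of the truth in $\Delta$.

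Decide $X\to Y$ when the $\Delta$-distance from the empirical distribution to the forward hypothesis is less than half the separation just proved. This gives the upper bounds in (a) and (c), for the full classes and for their subclasses. ∎

## Appendix D. Proof of Theorem 8

**Proof** *Step 1: quadrature.* Put $m_x=(1/2)_x/x!$. In the negative binomial case, let $w_P$ and $w_Q$ have $k=1/2$ and $k=1$. In the hyper-Poisson case, let them have $\psi=1$ and $\psi=1/2$. In both cases $w_P(x)=m_xw_Q(x)$.

Let $t_i=\cos^2\{(2i-1)\pi/(4d)\}$ for $1\le i\le d$. Then
$$
t_i-t_{i+1}=\sin\frac{i\pi}d\,\sin\frac{\pi}{2d}\ge\frac2{d^2},\qquad
\frac1d\sum_{i=1}^dt_i^x=m_x\quad(0\le x<2d). \tag{4}
$$
For the second identity, expand $\cos^{2x}\phi$ in the functions $\cos2k\phi$ with $0\le k\le x$. The constant term is $m_x$, and every other term sums to zero over the $d$ angles.

Define distributions of $(X,Z)$, with $Z\in\{1,\dots,d\}$, by normalizing
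$$
\tilde P(x,i)=\zeta(x)w_P(x)2^{-x}\frac{t_i^x}{\sum_lt_l^x},\qquad
\tilde Q(x,i)=\frac1d\,\zeta(x)w_Q(x)(t_i/2)^x .
$$
Both total masses lie between 2 and 4. By (4), the two arrays agree for $x<2d$, and this common part has mass greater than 2. The remaining mass of each is at most $\sum_{x\ge2d}w_Q(x)2^{-x}$. This sum equals $2\cdot4^{-d}$ in the negative binomial case and is at most $2/(2d)!$ in the hyper-Poisson case. Hence the normalized distributions satisfy
$$
\mathrm{TV}<4^{-d}\qquad\text{and}\qquad\mathrm{TV}<1/(2d)!, \tag{5}
$$
respectively.

*Step 2: encoding the label.* Choose $G$ in the family with $G(0)=1/(2d)$ and mean $O(\log d)$. We may take the negative binomial distribution with rate $1/2$ and $k=\log_2(2d)$, or the Poisson distribution with mean $\log(2d)$.

Put $I_i=\mathbf 1\{Z>i\}$ and $Y_i=I_iU_i$, where the $U_i$ are independent draws from $G$ conditioned to be positive. Let $P_\infty$ and $Q_\infty$ be the resulting distributions of $(X,Y_1,\dots,Y_{d-1})$. They satisfy (5). We now approximate them by ZiG-DAGs.

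Under $P_\infty$, the variable $X$ is a zero-inflated GHPD with weights $w_P$. Moreover,
$$
\rho_i(x)=\Pr(Z>i\mid Z\ge i,X=x)=1-\frac{t_i^x}{\sum_{l\ge i}t_l^x}\in(0,\,1-1/d]
$$
is strictly decreasing in $x$. Hence $\pi_i(x)=1-\rho_i(x)/\{1-G(0)\}$ lies in $(0,1)$. Define $P_T$ on $\mathcal G_{\rm out}$ by keeping the distribution of $X$ and letting $Y_i$ be a zero-inflated version of $G$ with
$$
\operatorname{logit}\pi=\operatorname{logit}\pi_i(x)+Te^{-Ty_{i-1}} .
$$
The last term is omitted for $i=1$. As $T\to\infty$, it tends to infinity if $y_{i-1}=0$ and to zero otherwise.

Under $Q_\infty$, the probability of $Z=i$ decreases in $i$. So $\Pr(Z>i\mid Z\ge i)\in(0,1-1/d]$, and the same construction, with constants in place of $\rho_i(x)$, gives a chain on the $Y_i$. Given $Z=i$, the variable $X$ is a zero-inflated GHPD with weights $w_Q$ and rate $t_i/2$. Let $\theta_i$ be its parameter $(\operatorname{logit}\pi,\log\lambda)$. Complete the chain to a model $Q_T$ on $\mathcal G_{\rm in}$ by giving $X$ the parameter
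$$
\theta_1+\sum_{i=1}^{d-1}(1-e^{-Ty_i})(\theta_{i+1}-\theta_i).
$$
The rate of $X$ never exceeds $1/2$.

As $T\to\infty$, we have $P_T\to P_\infty$ and $Q_T\to Q_\infty$ pointwise, and hence in TV. We take $P=P_T$ and $Q=Q_T$ for sufficiently large $T$. Neither has a switch edge, so both are identifiable by Proposition 5(b). Their means are $O(\log d)$, and they satisfy (5). A test with both errors at most $1/4$ requires $n\,\mathrm{TV}(P,Q)\ge1/2$, which proves (b).

*Step 3: edge strengths.* Conditional mutual information is lower semicontinuous under TV convergence, by Fatou's lemma. It therefore suffices to bound it under $P_\infty$ and $Q_\infty$, where each $Y_i$ can be replaced by $I_i$.

Fix one value of the conditioning variables, and form a $2\times2$ table of joint probabilities for the two endpoints. Its determinant vanishes under conditional independence. It also changes by at most the $\ell_1$ distance when the distribution changes. Pinsker's inequality then shows that the strength is at least half the squared determinant. We choose the tables as follows.

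- For $X\to Y_i$, use the stratum $Z\ge i$, the rows $X=0,1$, and the columns $Z=i$ and $Z>i$. The absolute determinant is at least $c\,d^{-2}\sum_{l>i}(t_i-t_l)$.
- For $Y_i\to X$, use the stratum $Z\in\{i,i+1\}$, the same rows, and the columns $Z=i$ and $Z=i+1$. The absolute determinant is at least $c\,d^{-2}(t_i-t_{i+1})$.
- For $Y_{i-1}\to Y_i$, use the table of $(I_{i-1},I_i)$, restricted to $X=0$ under $P_\infty$. One off-diagonal entry vanishes, and both diagonal entries are at least $1/(2d)$.

By (4), every strength is at least $c\,d^{-8}$. This completes (a).

*Step 4: known shape parameter.* For weights $w$ and an event $\mathcal A$ determined by the $Y_i$, put
$$
r_x=\frac{\Pr(X=x,\mathcal A)}{w(x)},\qquad\Gamma=\frac{r_1r_3}{r_2^2}.
$$
If $X$ is a source with weights $w$ and $\mathcal A$ is the whole space, then $\Gamma=1$. Under $Q_\infty$ with $w=w_Q$, we instead have $\Gamma=m_1m_3/m_2^2=10/9$.

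If $X$ is a sink with weights $w$, then $r_x$ is a positive sum of geometric sequences for $x\ge1$. So $\Gamma\ge1$ for every $\mathcal A$ of positive probability. Now take $w=w_P$, $j=\lfloor d/6\rfloor$ and $\mathcal A=\{Y_j=0\}$. Under $P_\infty$ this event is $\{Z\le j\}$, and $0.93<t_i<1$ for $i\le j$. With $S_x=\sum_{i\le j}t_i^x$, we obtain
$$
\Gamma=\frac9{10}\cdot\frac{S_3/S_2}{S_2/S_1}\le\frac{0.9}{0.93}<0.97 .
$$

In both calculations, the three probabilities that define $\Gamma$ are bounded below by absolute constants. Every competing model therefore differs from the limit distribution by an absolute constant on one of these three events. The same holds for $P_T$ and $Q_T$ with $T$ large, which proves (c). ∎
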